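\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{Optimal step length for the Newton method over a whole centering phase of a barrier method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A barrier method multiplies the weight of the cost function by a factor $\mu$ and then returns to the central path by Newton steps. We determine, up to absolute constants, the worst-case number of steps when their lengths are chosen optimally. For a linear cost, a self-concordant barrier with parameter $\nu\ge100$, and large $\mu$, this number is of order $\nu\log^2\mu/\log\log\mu$. It is attained by an explicit function of the Newton decrement, and the lower bound holds for every sequence of positive step lengths. The step length which is optimal for a single iteration needs order $\nu\mu$ steps, and so does exact line search. For a convex quadratic cost, no choice of step lengths improves on the order $\nu\mu$.
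\end{abstract}

\section{Introduction}

The subject of this paper is the choice of step lengths in Newton's method when it serves as the inner loop of a barrier method for conic programming. We work in the framework of Nesterov and Nemirovskii \cite{NN94}.

\begin{definition}
Let $D$ be an open convex set. A $C^3$ function $F:D\to\R$ with positive definite Hessian is \emph{strongly self-concordant} if it tends to $+\infty$ at $\partial D$ and
\[
|F'''(x)[h,h,h]|\le 2(F''(x)[h,h])^{3/2}
\]
for all $x\in D$ and all $h$. It is a \emph{barrier with parameter} $\nu\ge1$ if, moreover, $\langle F'(x),h\rangle^2\le\nu F''(x)[h,h]$.
\end{definition}

For a single iteration the best step length is known. Ivanova and Hildebrand \cite{IH22} proved that the classical value $\gamma=1/(1+\rho)$, where $\rho$ is the Newton decrement, maximizes the worst-case decrease of a self-concordant function. The next decrement is used as the criterion in \cite{H21}. Tight bounds for several iterations on univariate functions are given in \cite{RBHG}.

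In a barrier method, what matters is the number of iterations needed to return to the central path after the weight of the cost has been multiplied by $\mu>1$. Adding up the guaranteed decreases gives the bound $O(1+\nu(\mu-1-\log\mu))$, see \cite{NN94} and \cite[Section 11.5]{BV}. Estimates of this kind underlie the analysis of long-step methods \cite{G91,HRV}. Path-following schemes have better guarantees \cite{NN94,DN}, but they change the function being minimized at every step. Lower bounds have been found for Karmarkar's algorithm \cite{P93}, for long-step primal-dual methods \cite{TY}, and for methods confined to a neighbourhood of the central path \cite{AGV}. To our knowledge, it has not been determined what Newton's method can achieve in one centering phase through its step lengths alone.

Here we answer this question for every $\mu>1$. For a linear cost and $\nu\ge100$, the optimal number of iterations is of order
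\[
1+\frac{\nu\log^2\mu}{\log(2+\log\mu)} .
\]
We also show that, for large $\nu$, the classical bound is attained by the step length $1/(1+\rho)$ and by exact line search. Thus maximizing the decrease at each iteration is exponentially worse, in terms of $\log\mu$, than the optimal policy. Linearity of the cost is essential: for convex quadratic costs the classical bound is attained whatever the step lengths. A local advantage of linear costs in barrier methods was pointed out by Wright and Jarre \cite{WJ}.

Several ideas in the proofs have precedents. Steps so short that their second-order errors can be summed were used in \cite{MAR} for a primal-dual affine scaling method. The length of a central path is estimated through the change of a function value in \cite{NN08,DN}. Iterates which get caught near the boundary appear in \cite{P93,M98}, and repeated constraints are used to shape the central path in \cite{DNT}.

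In Section \ref{sec:problem} we pose the problem and state the results. In Section \ref{sec:upper} we analyze the new step length. In Section \ref{sec:lower} we prove the lower bounds.

\section{Problem statement}
\label{sec:problem}

Let $F$ be a barrier with parameter $\nu$ on $D$. Let $c$ be a linear or convex quadratic cost function whose sublevel sets in $D$ are bounded. For $t>0$ the function $f_t=tc+F$ is strongly self-concordant, and its minimizers $x(t)$ form the central path. We call a point \emph{$t$-centered} if the Newton decrement of $f_t$ at this point is at most $1/4$.

Suppose that $x_0$ is $t$-centered and that $\mu>1$. Put
\[
T=\mu t,\qquad f=f_T,\qquad \ell=\log\mu .
\]
The centering phase consists of the iterations
\begin{equation}\label{newton}
x_{k+1}=x_k-\gamma_k(f''(x_k))^{-1}f'(x_k).
\end{equation}
The decrement and the length of the step in the local norm are
\[
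\rho_k=\langle f'(x_k),(f''(x_k))^{-1}f'(x_k)\rangle^{1/2},\qquad r_k=\gamma_k\rho_k .
\]
A sequence of step lengths is \emph{admissible} if all $\gamma_k$ are positive and all iterates lie in $D$. We require neither $\gamma_k\le1$ nor a decrease of $f$. The phase ends at the first index $N$ with $\rho_N\le1/4$. We wish to find
\begin{equation}\label{minmax}
N^*(\nu,\mu)=\sup_{F,\,c,\,t,\,x_0}\ \min_{(\gamma_k)\text{ admissible}}N .
\end{equation}
We write $N^*_{\rm lin}$ if $c$ ranges over linear functions, and $N^*_{\rm quad}$ if it ranges over convex quadratic ones. The dimension is arbitrary. All constants hidden in $O,\Omega,\Theta$ are absolute. The answers are expressed by
\[
\Psi=\frac{\nu\ell^2}{\log(2+\ell)},\qquad \Phi=\nu(\mu-1-\log\mu).
\]

\begin{theorem}\label{thm:main}
Let the cost be linear and let $\mu>1$.
\begin{enumerate}
\item[(a)] For every barrier with parameter $\nu\ge1$, the step length
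\begin{equation}\label{rule}
\gamma_k=\frac1{1+\rho_k\min\{1+\rho_k,\,M\}},\qquad M=4+\frac{1000\sqrt\nu\,\ell}{\log(2+\ell)},
\end{equation}
is admissible and gives $N=O(1+\Psi)$.
\item[(b)] For every $\nu\ge100$ there is an instance in at most four variables, with $x_0=x(t)$, on which every admissible sequence has $1+N=\Omega(\Psi)$.
\end{enumerate}
Hence $1+N^*_{\rm lin}(\nu,\mu)=\Theta(1+\Psi)$ for $\nu\ge100$.
\end{theorem}

In \eqref{minmax} the step lengths may be chosen with full knowledge of the instance, whereas \eqref{rule} uses only $\rho_k$, $\nu$ and $\mu$. In the worst case this knowledge is therefore worth only a constant factor.

\begin{theorem}\label{thm:greedy}
For all $\nu\ge100$ and $\mu>1$ there is a planar instance with linear cost and $x_0=x(t)$ on which every admissible sequence with $r_k\ge20/\sqrt\nu$ for all $k<N$ has $1+N=\Omega(\Phi)$. For $\nu\ge10^4$ this includes $\gamma_k=1/(1+\rho_k)$ and exact line search.
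\end{theorem}

\begin{theorem}\label{thm:quad}
For all $\nu\ge100$ and $\mu>1$ we have $1+N^*_{\rm quad}(\nu,\mu)=\Theta(1+\Phi)$. This order is attained by $\gamma_k=1/(1+\rho_k)$.
\end{theorem}

\section{Upper bound using accumulated errors}
\label{sec:upper}

\subsection{Auxiliary estimates}

We use the following standard facts \cite[Chapter 5]{N18}. Let $\varphi$ be strongly self-concordant on $D$, let $\|\cdot\|_x$ be the norm defined by $\varphi''(x)$, and let $\|\cdot\|_x^*$ be its dual. If $r=\|h\|_x<1$, then $x+h\in D$ and
\begin{align}
\varphi(x+h)&\le\varphi(x)+\langle\varphi'(x),h\rangle+\frac{r^2}{2(1-r)},\label{F1}\\
\|\varphi'(x+h)-\varphi'(x)-\varphi''(x)h\|_x^*&\le\frac{r^2}{1-r}.\label{F2}
\end{align}
For all $x,y\in D$,
\begin{equation}\label{F3}
\langle\varphi'(y)-\varphi'(x),y-x\rangle\ge\frac{\|y-x\|_x^2}{1+\|y-x\|_x}\ge\|y-x\|_x-1 .
\end{equation}
If $\|\varphi'(x)\|_x^*\le1/4$, then the minimizer $\bar x$ of $\varphi$ satisfies
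\begin{equation}\label{F4}
\varphi(x)-\varphi(\bar x)\le\tfrac1{24},\qquad\|x-\bar x\|_{\bar x}\le\tfrac12 .
\end{equation}
Finally, a barrier satisfies $\langle F'(x),y-x\rangle\le\nu$ for all $x,y\in D$.

If $\gamma_k\le1/(1+\rho_k)$, then $r_k<1$ and $r_k/(1-r_k)\le\rho_k$. So \eqref{F1} gives
\begin{equation}\label{decrease}
f(x_k)-f(x_{k+1})\ge\gamma_k\rho_k^2/2 .
\end{equation}
For completeness we prove the classical estimate of the initial residual.

\begin{lemma}\label{lem:gap}
For linear and convex quadratic costs, $f(x_0)-\min f=O(1+\Phi)$.
\end{lemma}

\begin{proof}
On the central path we have $\theta c'(x(\theta))=-F'(x(\theta))$, and hence
\[
\frac{d}{d\theta}c(x(\theta))=-\langle c',(f_\theta'')^{-1}c'\rangle\ge-\frac\nu{\theta^2}.
\]
With $\bar x=x(t)$ it follows that
\[
f(\bar x)-\min f=\int_t^T\bigl(c(\bar x)-c(x(\theta))\bigr)d\theta\le\nu\int_t^T\Bigl(\frac1t-\frac1\theta\Bigr)d\theta=\Phi .
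\]
By \eqref{F4} for $f_t$, the convexity of $F$, and $F''\preceq f_t''$,
\[
t\bigl(c(x_0)-c(\bar x)\bigr)\le\tfrac1{24}+\langle F'(\bar x),\bar x-x_0\rangle\le\tfrac1{24}+\tfrac12\sqrt\nu\le\sqrt\nu .
\]
Therefore $f(x_0)-f(\bar x)\le\frac1{24}+(\mu-1)\sqrt\nu=O(1+\Phi)$.
\end{proof}

In the rest of this section the cost is linear. Then $f''=F''$, and all local norms refer to this Hessian.

\begin{lemma}\label{lem:geom}
For all $x,y\in D$,
\[
\|y-x\|_x\le4\nu+\langle F'(x),x-y\rangle .
\]
Every $T$-centered point $x$ satisfies $c(x)-\inf_Dc\le4\nu/T$.
\end{lemma}

\begin{proof}
Let $m=(x+y)/2$. Then $\langle F'(m),m-x\rangle=\langle F'(m),y-m\rangle\le\nu$. Applying \eqref{F3} to $x$ and $m$ we get
\[
\tfrac12\|y-x\|_x-1\le\nu+\tfrac12\langle F'(x),x-y\rangle ,
\]
which gives the first claim. If $x$ is $T$-centered, then
\[
T(c(x)-c(y))=\langle f'(x)-F'(x),x-y\rangle\le\tfrac14\|y-x\|_x+4\nu-\|y-x\|_x\le4\nu .\qedhere
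\]
\end{proof}

\subsection{Evolution of the errors}

In this subsection we assume $\mu\ge2$, and we consider any step lengths with $0<\gamma_k\le1/(1+\rho_k)$ and $r_k\le1/3$ for $k<N$. By \eqref{decrease} the sets $S_k=\{y\in D:f(y)\le f(x_k)\}$ decrease with $k$. Define
\[
\tau_0=\frac1{\mu-1},\qquad1+\tau_{k+1}=\frac{1+\tau_k}{1-\gamma_k},\qquad G_k=F'(x_k)+\tau_kf'(x_k).
\]
The vector $G_k$ is the gradient at $x_k$ of $(1+\tau_k)f_{t_k}$, where $t_k=T\tau_k/(1+\tau_k)$. So the iteration implicitly moves a parameter $t_k$ from $t_0=t$ towards $T$, and $G_k$ measures the deviation from the central path. In particular, $\|G_0\|^*_{x_0}\le1/2$.

Put $h_k=x_{k+1}-x_k$ and $e_k=F'(x_{k+1})-F'(x_k)-F''(x_k)h_k$. Since the cost is linear, both $F'$ and $f'$ change by $-\gamma_kf'(x_k)+e_k$ at step $k$. Together with \eqref{F2} this gives
\begin{equation}\label{Grec}
G_{k+1}=G_k+(1+\tau_{k+1})e_k,\qquad\|e_k\|_{x_k}^*\le\tfrac32r_k^2 .
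\end{equation}
We do not try to keep $G_k$ small in the local norm. Instead we bound its oscillation on $S_k$, using the numbers
\[
B_0=12\nu,\qquad B_{k+1}=\bigl(1+3(1+\tau_{k+1})r_k^2\bigr)B_k .
\]

\begin{lemma}\label{lem:osc}
For all $y,y'\in S_k$,
\begin{align}
\langle G_k,y'-y\rangle&\le B_k-4\nu,\label{osc1}\\
\|y-x_k\|_{x_k}+\tau_k\bigl(f(x_k)-f(y)\bigr)&\le B_k,\label{osc2}\\
\langle G_{k+1}-G_k,y'-y\rangle&\le B_{k+1}-B_k\qquad(k<N).\label{osc3}
\end{align}
\end{lemma}

\begin{proof}
Lemma \ref{lem:geom} and the convexity of $f$ give
\begin{equation}\label{basic}
\|y-x_k\|_{x_k}+\tau_k\bigl(f(x_k)-f(y)\bigr)\le4\nu+\langle G_k,x_k-y\rangle .
\end{equation}
For $k=0$ and $y\in S_0$ we get $\|y-x_0\|_{x_0}\le4\nu+\frac12\|y-x_0\|_{x_0}$. Hence $\|y-x_0\|_{x_0}\le8\nu$, which proves \eqref{osc1} for $k=0$.

Suppose that \eqref{osc1} holds for some $k$. Then \eqref{osc2} follows from \eqref{basic}. In particular $\|y'-y\|_{x_k}\le2B_k$, and \eqref{osc3} follows from \eqref{Grec}. Adding \eqref{osc1} and \eqref{osc3} and using $S_{k+1}\subset S_k$, we obtain \eqref{osc1} for $k+1$.
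\end{proof}

The next lemma bounds the distance travelled while $t_k\le T/2$. It shows that $B_K$ may grow to the order $\nu\ell$ without changing the order of this distance. This is the source of the factor $\log(2+\ell)$ in $\Psi$.

\begin{lemma}\label{lem:length}
If $K\le N$ and $\tau_K\le1$, then
\[
L:=\sum_{k<K}r_k\le2\sqrt\nu\,\ell+\sqrt{\ell B_K}.
\]
\end{lemma}

\begin{proof}
For $k<K$ the difference $\tau_{k+1}-\tau_k=\gamma_k(1+\tau_{k+1})$ lies in $[\gamma_k,2\gamma_k]$. Hence
\begin{equation}\label{sum1}
\sum_{k<K}\frac{\gamma_k}{\tau_{k+1}}\le\sum_{k<K}\Bigl(1-\frac{\tau_k}{\tau_{k+1}}\Bigr)\le\log\frac{\tau_K}{\tau_0}\le\ell .
\end{equation}
Since $\gamma_k\rho_k^2=-\langle f'(x_k),h_k\rangle$, we also have
\[
\tau_{k+1}\gamma_k\rho_k^2\le\tau_k\gamma_k\rho_k^2+2r_k^2=\langle F'(x_k)-G_k,h_k\rangle+2r_k^2\le2\sqrt\nu\,r_k-\langle G_k,h_k\rangle .
\]
Summation by parts, \eqref{osc1} and \eqref{osc3} yield
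\[
-\sum_{k<K}\langle G_k,h_k\rangle=\langle G_0,x_0-x_K\rangle+\sum_{k<K}\langle G_{k+1}-G_k,x_{k+1}-x_K\rangle\le B_K .
\]
So $\sum_{k<K}\tau_{k+1}\gamma_k\rho_k^2\le2\sqrt\nu L+B_K$. Combining this with \eqref{sum1} by the Cauchy--Schwarz inequality, we get $L^2\le\ell(2\sqrt\nu L+B_K)$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

The step length \eqref{rule} is at most $1/(1+\rho_k)$, so it is admissible. For $k<N$ we have $\rho_k>1/4$ and $1/r_k=1/\rho_k+\min\{1+\rho_k,M\}$. Considering the two values of the minimum, we obtain
\begin{equation}\label{props}
\frac1{2M}\le r_k\le\frac13,\qquad r_k^2\le\gamma_k+\frac1{M^2},\qquad\gamma_k\rho_k^2\ge\frac{\rho_k^2}{1+\rho_k+\rho_k^2}\ge\frac1{21}.
\end{equation}
By \eqref{decrease} every step decreases $f$ by at least $1/42$. If $\mu\le2$, then $\Phi=O(\Psi)$, and Lemma \ref{lem:gap} completes the proof.

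Let $\mu\ge2$. Put $\lambda=\log(2+\ell)$ and $K_0=\lceil M^2\lambda/6\rceil$. Consider an index $K\le\min\{K_0,N\}$ with $\tau_K\le1$. Then
\[
\sum_{k<K}\gamma_k\le\log\frac{1+\tau_K}{1+\tau_0}\le\log2 .
\]
Using \eqref{props}, $e^{6/M^2}\le3/2$ and $2+\ell\le4\ell$, we get
\begin{equation}\label{BK}
B_K\le12\nu\exp\Bigl(6\sum_{k<K}r_k^2\Bigr)\le768\,\nu\,e^{6K_0/M^2}\le4608\,\nu\ell .
\end{equation}
Lemma \ref{lem:length} now gives $K/(2M)\le70\sqrt\nu\,\ell$. But $K_0/(2M)\ge M\lambda/12>80\sqrt\nu\,\ell$, so $K<K_0$.

Consequently either $N<K_0$, or there is $K<K_0\le N$ with $\tau_K\le1<\tau_{K+1}$. In the second case \eqref{osc2} and \eqref{BK} give
\[
f(x_{K+1})-\min f\le\frac{B_{K+1}}{\tau_{K+1}}\le(1+6r_K^2)B_K=O(\nu\ell),
\]
so only $O(\nu\ell)$ further steps are possible. In both cases $N\le K_0+O(\nu\ell)$. This is $O(\Psi)$, because $\lambda=O(\ell)$ for $\ell\ge\log2$. \qed

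\medskip
By Lemma \ref{lem:geom}, the choice $T=4\nu/\varepsilon$ produces an $\varepsilon$-optimal point. Thus a single run of Newton's method on one fixed function solves the conic program in a number of steps polynomial in $\nu$ and $\log(1/(t\varepsilon))$.

\section{Lower bounds using explicit instances}
\label{sec:lower}

We now regard \eqref{newton} as a controlled system in discrete time, with the step length as control, and look for inequalities which hold for every admissible control. From here on $x$ and $y$ are scalar coordinates. A subscript $+$ denotes the value after a step. We may assume that $N$ is finite.

\subsection{A planar instance}

Let $\nu\ge100$, $p=\sqrt{(\nu-1)/2}\ge7$, and $\beta\in\{0,\frac12\}$. Put
\[
s=y-(1-\beta)x^2,\qquad F=-\log s-2p^2\log x,\qquad c=y+\beta x^2=s+x^2
\]
on $D=\{s>0,\ x>0\}$. The barrier has parameter $\nu$, and the cost is linear for $\beta=0$. The central path is $s=1/t$, $x=p/\sqrt t$. We take $t=1/\mu$ and $T=1$, and start at
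\[
s_0=\mu,\qquad x_0=p\sqrt\mu .
\]

For a direction $(\dot x,\dot y)$ let $\dot s=\dot y-2(1-\beta)x\dot x$. The first two derivatives of $f$ in this direction are
\[
\Bigl(1-\frac1s\Bigr)\dot s+2\Bigl(x-\frac{p^2}x\Bigr)\dot x,\qquad\frac{\dot s^2}{s^2}+2A\dot x^2,\qquad\text{where }A=\beta+\frac{1-\beta}s+\frac{p^2}{x^2}.
\]
With $\delta=x-x_+$, a Newton step is therefore described by
\begin{equation}\label{planar}
\delta=\frac\gamma A(x-p)\Bigl(1+\frac px\Bigr),\qquad s_+=s+\gamma s(1-s)-(1-\beta)\delta^2 ,
\end{equation}
and the decrement is given by
\begin{equation}\label{planarrho}
\rho^2=(1-s)^2+\frac2A(x-p)^2\Bigl(1+\frac px\Bigr)^2 .
\end{equation}
If $\rho\le1/4$, then $|s-1|\le1/4$. Hence $A\le\frac43(1+p/x)^2$ and $|x-p|\le1/4$.

\begin{lemma}\label{lem:crawl}
If $j\le N$ and $R=x_j-p\ge1/2$, then $N-j\ge R^2/(8(1+s_j))$.
\end{lemma}

\begin{proof}
Let $J>j$ be the first index with $x_J-p\le R/2$. Then $J\le N$. Consider a step with index $j\le k<J$; it has $\delta>0$. If $s<1$, then $sA\le1+p/x$, and \eqref{planar} gives $\gamma s\le\delta/(x-p)\le2\delta/R$. If $s\ge1$, then $\gamma s(1-s)\le0$. In both cases
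\[
s_+\le s+2\delta/R-\delta^2/2 .
\]
Let $X=x_j-x_J\ge R/2$. Summing and using $s_J>0$, we get
\[
\frac{X^2}{2(J-j)}\le s_j+\frac{2X}R\le\frac{4X^2}{R^2}(s_j+1).\qedhere
\]
\end{proof}

Take $j=0$ and $R=p(\sqrt\mu-1)$. For both values of $\beta$ and all admissible step lengths we obtain
\begin{equation}\label{smallmu}
1+N\ge\frac{p^2(\sqrt\mu-1)^2}{8(1+\mu)}=\Omega\bigl(\nu\min\{1,\ell^2\}\bigr);
\end{equation}
if $R<1/2$, the inequality is trivial. This proves Theorem \ref{thm:main}(b) for $\ell\le24$, and the lower bounds in Theorems \ref{thm:greedy} and \ref{thm:quad} for $\mu\le16$.

For $\mu\ge16$ we have $x_0\ge4p$. To prove the latter two bounds it then suffices to find $j\le N$ with
\begin{equation}\label{target}
x_j\ge x_0/2,\qquad s_j\le10 .
\end{equation}
Indeed, Lemma \ref{lem:crawl} then applies with $R\ge x_0/4$ and gives $N=\Omega(\nu\mu)$.

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
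Let $\beta=0$ and $\mu\ge16$. Let $j\le N$ be the first index with $s_j\le1$ or $x_j<x_0/2$. At the earlier steps $s$ decreases, so $s\le\mu$ and $2A\le10/s$. Also $0<\gamma(s-1)<1$, because $s_+>0$. By \eqref{planar} and \eqref{planarrho},
\[
r^2=\gamma^2(s-1)^2+2A\delta^2\le10\,\frac{s-s_+}s,\qquad\delta^2\le s-s_+ .
\]
Hence $r\delta\le\sqrt{10}\,(s-s_+)/\sqrt s\le2\sqrt{10}\,(\sqrt s-\sqrt{s_+})$. Summing and using $r\ge20/\sqrt\nu$, we get $x_0-x_j\le\sqrt{\nu\mu/10}\le x_0/2$. Therefore $s_j\le1$, and \eqref{target} holds.

The step length $1/(1+\rho)$ has $r\ge1/5$ whenever $\rho>1/4$. By \eqref{F2}, the derivative of $f$ along the Newton direction is at most $-\rho^2+\gamma\rho^2/(1-\gamma\rho)$ for $\gamma\rho<1$. This is negative for $\gamma<1/(1+\rho)$, so exact line search also has $r\ge1/5$. For $\nu\ge10^4$ both rules satisfy the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
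The upper bound follows from \eqref{decrease} and Lemma \ref{lem:gap}.

For the lower bound let $\beta=1/2$ and $\mu\ge16$. Let $j\le N$ be the first index with $s_j\le10$ or $x_j\le3x_0/4$. At the earlier steps $s$ and $x$ decrease, and $s_+>0$ forces $\delta\le\sqrt{2\mu}\le x_0/4$. Hence $x_j\ge x_0/2$. At these steps we also have
\[
\delta\le2\gamma x_0,\qquad\frac1{s_+}-\frac1s\ge\frac{s-s_+}{s^2}\ge\gamma\Bigl(1-\frac1s\Bigr)\ge\frac9{10}\gamma ,
\]
where the first inequality uses $A\ge1/2$. If $x_j\le3x_0/4$, then $\sum_{k<j}\gamma_k\ge1/8$, and so $1/s_j>1/10$. Thus \eqref{target} holds in either case.
\end{proof}

\subsection{A semidefinite instance}

It remains to prove Theorem \ref{thm:main}(b) for $\ell\ge24$. Let $n=\lfloor(\nu-3)/5\rfloor$, so that $n\ge16$ and $n\ge\nu/6$. We minimize $c=y-u$ subject to
\[
\begin{pmatrix}w&x&u\\x&y&0\\u&0&1\end{pmatrix}\succ0,\qquad x>0,\qquad w<1 .
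\]
The sublevel sets are bounded, and $\inf c=-1$. We use the standard logarithmic barrier, with the two linear constraints repeated $n$ and $4n$ times. Introduce
\[
q=\frac{x^2}y,\qquad s=w-u^2-q,\qquad z=1-w,\qquad\xi=\frac xy,\qquad\kappa=\frac{2q}{ns}.
\]
These quantities are positive, and $q+s+z=1-u^2$. The determinant of the matrix equals $ys$, so
\[
F=-\log s-\log y-n\log x-4n\log z .
\]
This is a barrier with parameter $5n+3\le\nu$. The central path is given by
\[
z=4ns,\qquad\kappa=1,\qquad u=ts/2,\qquad ty=1+n/2 .
\]
We take $t=ne^{-\ell/2}$ and $T=ne^{\ell/2}$, and start on the central path. Since $\xi^2=q/y\le ts$ there, the starting point satisfies
\begin{equation}\label{start}
\kappa_0=1,\quad s_0\le\frac1{4n},\quad q_0+s_0\le\frac{n+2}{9n+2}\le\frac18,\quad0\le u_0\le\frac1{20},\quad\xi_0\le e^{-\ell/4}.
\end{equation}
By Lemma \ref{lem:geom}, $1-u_N\le4(5n+3)/T<1/2$. So the method has to move $u$ beyond $1/2$.

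The proof has two stages. In the first, $\xi$ grows exponentially in $\ell$ while $u$ stays small. If this takes few steps, then $s$ becomes very small. In the second, $u$ has to advance along a curved boundary, and this takes order $1/s$ steps.

We first derive the dynamics. Write the displacement of $(x,y,u,w)$ in one step as $(ax,by,\Delta u,\Delta w)$, where $1+a>0$ and $1+b>0$. Put
\[
d=a-b,\qquad g=\gamma Ts>0,\qquad E=\frac{qd^2}{1+b}\ge0 .
\]
Then $q_+=q(1+a+d)+E$. Define $\sigma$ by expressing the linear part of the change of $s$ as
\begin{equation}\label{sigma}
\Delta w-2u\Delta u-q(a+d)=s(\gamma-\sigma).
\end{equation}
We obtain the exact formula
\begin{equation}\label{splus}
s_+=s(1+\gamma-\sigma)-E-(\Delta u)^2 .
\end{equation}
Tested against an arbitrary direction $(a'x,b'y,u',w')$, equation \eqref{newton} reads
\begin{multline*}
-\frac\sigma s\bigl(w'-2uu'-q(2a'-b')\bigr)+\frac{2qd(a'-b')+2u'\Delta u}s+(b-\gamma)b'\\
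+n(a-\gamma)a'+4n\frac{\Delta w+\gamma z}{z^2}w'+\gamma T(yb'-u')=0 .
\end{multline*}
The coefficients of $w'$, $u'$ and $a'$ give
\begin{equation}\label{system}
\Delta w=\frac{z^2\sigma}{4ns}-\gamma z,\qquad\Delta u=\frac g2-u\sigma,\qquad a=\gamma-\kappa(\sigma+d).
\end{equation}
The coefficient of $b'$, multiplied by $s/q$, then gives
\begin{equation}\label{eqY}
\Bigl(1+\frac2n\Bigr)\sigma+\Bigl(2+\frac2n+\frac2{n\kappa}\Bigr)d=\frac g{\xi^2}.
\end{equation}
Substituting \eqref{system} into \eqref{sigma}, we get
\begin{equation}\label{eqW}
\sigma=\bar\sigma+\frac{q(1-\kappa)d}H,\qquad\bar\sigma=\frac{\gamma(1-u^2)+ug}H,\qquad H=\frac{z^2}{4ns}+s+q\kappa+2u^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $0\le u\le1/2$. Then $1/H\le9ns$ and $0<\bar\sigma\le9(n/T+ns)g$. Moreover,
\begin{enumerate}
\item[(i)] if $d\le0$, then $0<\sigma\le3\bar\sigma$;
\item[(ii)] if $d>0$, then $\sigma>-q\kappa d/H\ge-d$ and $b<\gamma$.
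\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
sH\ge\frac{z^2}{4n}+s^2+\frac{q^2}{n/2}\ge\frac{(1-u^2)^2}{9n/2+1}\ge\frac1{9n}.
\]
Hence $0<\bar\sigma\le9ns(\gamma+g)=9(n/T+ns)g$.

If $d\le0$, then \eqref{eqY} gives $\sigma>0$ and $|d|\le\frac23\sigma$. Since $q\kappa\le H$, equation \eqref{eqW} yields $\sigma\le\bar\sigma+\frac23\sigma$. If $d>0$, the bounds on $\sigma$ follow from \eqref{eqW}, and \eqref{system} gives $b<a<\gamma$.
\end{proof}

\subsection{The first stage}

\begin{lemma}\label{lem:first}
There is an index $J\le N$ with $0\le u_J\le1/4$ and
\[
s_J\le\max\Bigl\{\frac1T,\ \frac1n\exp\Bigl(-\frac{n\ell^2}{256N}\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Call an iterate \emph{regular} if
\[
0\le u\le\tfrac14,\qquad\kappa\ge1,\qquad\tfrac1T\le s\le\tfrac1n,\qquad\xi\le\tfrac1{20}.
\]
We first consider a step from a regular iterate.

By \eqref{eqY} we have $0<g\le4\xi^2\max\{\sigma,d\}$. By Lemma \ref{lem:step}, together with \eqref{eqW} if $d>0$, we have $\sigma\le3\bar\sigma\le54g$. Since $216\xi^2<1$, the maximum must equal $d$. Hence
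\[
d>0,\qquad\sigma\le d,\qquad b<\gamma,\qquad g\le4\xi^2d .
\]
Put $v=d/(1+b)>0$. Then $\xi_+=(1+v)\xi$ and $E=\frac12ns\kappa(1+b)v^2$. By \eqref{system},
\[
1+\gamma-\sigma=1+b+(\kappa-1)\sigma+(\kappa+1)d\le\kappa(1+b)(1+2v).
\]
The left side is positive by \eqref{splus}, and so
\[
0<s_+\le s(1+\gamma-\sigma)\Bigl(1-\frac{nv^2}{2+4v}\Bigr).
\]
As $n\ge16$, this forces $v<1/2$. With $\sigma^-=\max\{0,-\sigma\}$ we obtain
\begin{equation}\label{sdecay}
s_+\le s\exp\bigl(\gamma+\sigma^--nv^2/4\bigr).
\end{equation}

Since $Ts\ge1$, we have $\gamma\le g\le4(1+\gamma)\xi^2v\le(1+\gamma)/200$. Hence $\gamma\le1$ and
\begin{equation}\label{gsum}
\gamma\le g\le8\xi^2v\le4(\xi_+^2-\xi^2).
\end{equation}
In particular $\sigma\le(1+b)v\le1$, and \eqref{system} gives
\begin{equation}\label{ustep}
0\le u_+\le(1+\sigma^-)u+g/2 .
\end{equation}
The inequality $\kappa\ge1$ is preserved, because
\[
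\kappa\frac{q_+}q-\frac{s_+}s\ge\kappa(1+a+d)-(1+\gamma-\sigma)=(\kappa-1)(1+b+d-\sigma)\ge0 .
\]

To control $\sigma^-$ we use $Q=q+s=w-u^2<1$, which satisfies $Q_+-Q\le\Delta w-2u\Delta u$. If $\sigma\ge0$, then by \eqref{sigma} and \eqref{system} the right side equals
\[
\gamma Q-(s+q\kappa)\sigma-q(\kappa-1)d\le\gamma .
\]
If $\sigma<0$, then $\Delta u>0$, and the right side is at most $\Delta w\le z^2\sigma/(4ns)$. Since $ns\le1$, in both cases
\begin{equation}\label{Qstep}
Q_++z^2\sigma^-/4\le Q+\gamma .
\end{equation}

Now let $J$ be the first index of an iterate which is not regular. We have $J\le N$, because $u_N>1/2$. All sums below run over $k<J$. Since $\xi_J\le\frac32\cdot\frac1{20}$, inequality \eqref{gsum} gives
\[
\textstyle\sum\gamma_k\le\sum g_k\le\frac1{40}.
\]
By \eqref{start} and \eqref{Qstep} we have $Q_k\le\frac3{20}$, and therefore $z_k^2\ge(1-\frac3{20}-\frac1{16})^2\ge\frac35$ for $k<J$. Summing \eqref{Qstep} once more, we find $\sum\sigma_k^-\le1$. Then \eqref{ustep} and \eqref{sdecay} yield
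\[
0\le u_J\le e\Bigl(\frac1{20}+\frac1{80}\Bigr)<\frac14,\qquad s_J\le\frac1n\exp\Bigl(-\frac n4\sum v_k^2\Bigr),
\]
where we used $s_0\le1/(4n)$ and $e^{1+1/40}<4$.

We also have $\kappa_J\ge1$. So regularity can fail at $J$ only because $s_J<1/T$ or $\xi_J>1/20$. In the first case we are done. In the second,
\[
\sum v_k\ge\log\frac{\xi_J}{\xi_0}\ge\frac\ell4-\log20\ge\frac\ell8 ,
\]
and therefore $\sum v_k^2\ge\ell^2/(64N)$.
\end{proof}

\subsection{The second stage}

\begin{lemma}\label{lem:second}
Let $1/T\le\varepsilon\le1/(250n)$. If $J\le N$, $0\le u_J\le1/4$ and $s_J\le\varepsilon$, then $N-J>1/(68\varepsilon)$.
\end{lemma}

\begin{proof}
Consider a step from a point with $0\le u\le1/2$ and $s\le2\varepsilon$. We make no assumption on $\kappa$ or $\xi$. Lemma \ref{lem:step} gives $3\bar\sigma\le g/2$. Put $P=\sqrt{(1+\gamma)E}$. We claim that
\begin{equation}\label{sigmaP}
-5P\le\sigma\le g/2+9nsP .
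\end{equation}
For $d\le0$ this follows from Lemma \ref{lem:step}(i). For $d>0$ we have $b<\gamma$, and hence $qd^2\le P^2$. Using $q\le1$, $q\kappa\le H$ and $1/H\le9ns$, we get
\[
\frac{qd}H\le9nsP,\qquad\Bigl(\frac{q\kappa d}H\Bigr)^2\le\frac\kappa HP^2\le18qP^2\le25P^2 .
\]
So \eqref{sigmaP} follows from \eqref{eqW}.

If $\sigma\ge0$, then $E\le1+\gamma$ by \eqref{splus}. Hence $P\le1+\gamma$ and
\[
\sigma\le g/2+9ns+9ng/T\le1+g .
\]
Thus $\sigma\le1+g$ in all cases, and $u_+=u(1-\sigma)+g/2\ge0$.

From $g=2\Delta u+2u\sigma$ and \eqref{sigmaP} we obtain $g\le4\Delta u+18nsP$. Dividing by $T$ gives $2\gamma s\le8\Delta u/T+sP$. Now \eqref{splus} and \eqref{sigmaP} yield
\begin{align*}
s_++(\Delta u)^2&\le s+\gamma s+5sP-E\\
&\le s+8\Delta u/T-\gamma s+(6sP-E)\\
&\le s+8\Delta u/T-\gamma s+9s^2(1+\gamma)\\
&\le s+8\Delta u/T+9s^2 .
\end{align*}
Since $8\Delta u/T\le(\Delta u)^2/2+32/T^2$, we conclude that
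\begin{equation}\label{crawl}
s_++(\Delta u)^2/2\le s+68\varepsilon^2 .
\end{equation}

Let $J+i\le N$ be the first index after $J$ at which $u>1/2$, and suppose that $i\le1/(68\varepsilon)$. By induction, $u\ge0$, $s\le2\varepsilon$ and \eqref{crawl} hold at each of these $i$ steps. Summing \eqref{crawl} gives $\sum(\Delta u)^2\le4\varepsilon$. Hence
\[
\frac1{16}<\Bigl(\sum\Delta u\Bigr)^2\le4\varepsilon i\le\frac1{17},
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For $\ell\le24$ we use \eqref{smallmu}. For $\ell\ge24$ we use the semidefinite instance and put $\varepsilon=1/(n\ell^2)$, which lies in $[1/T,1/(250n)]$. Suppose that $N\le n\ell^2/(512\log\ell)$. Then Lemma \ref{lem:first} gives $s_J\le\varepsilon$, and Lemma \ref{lem:second} gives $N>n\ell^2/68$, contrary to the assumption. Therefore
\[
N>\frac{n\ell^2}{512\log\ell}\ge\frac{\nu\ell^2}{3072\log\ell}.\qedhere
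\]
\end{proof}

This solves problem \eqref{minmax} up to absolute constants, which we have not tried to optimize. The step length shown in \cite{IH22} to be best for one iteration keeps the optimal order over a whole centering phase if quadratic costs are allowed. For linear costs the optimal order is attained by the shorter step \eqref{rule}. Up to the factor $\log(2+\ell)$, this order is the square of the path-following bound $O(1+\sqrt\nu\,\ell)$ of \cite{NN94}. The upper bounds hold for all barriers, including those of linear programming. The lower bounds use curved boundaries, and we do not claim them for polyhedra.

\end{document}
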